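# The Price of Exploration Risk in Mean–Variance Portfolio Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk–averse bandit learner is charged for the variability of its own reward sequence, and with finitely many arms this raises the minimax regret from $n^{-1/2}$ to $n^{-1/3}$. Sani, Lazaric and Munos, who introduced the model, left open the case where the learner plays portfolios of $K$ arms and observes only the combined reward. We show that this problem has a phase transition in the risk tolerance $\rho\in[0,1]$. For $n\ge K^4$ we prove a lower bound of order $\min\{(K/n)^{1/3},K/(\rho\sqrt n)\}$, up to logarithmic factors. We match it in $n$ and $\rho$ over the whole range, and also in $K$ whenever $\rho\le K^{-1/4}$. The rate $n^{-1/3}$ thus improves to $n^{-1/2}$ for every fixed positive tolerance, but cannot be improved for variance minimization.

## 1 Introduction

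Many sequential decisions are judged by the steadiness of their outcomes as well as by their average. Sani, Lazaric and Munos [11] modeled this by applying the mean–variance criterion of Markowitz [9] to the sequence of rewards collected by a bandit algorithm. Moving between arms with different means makes that sequence more variable, even when the arms are equally good. They called this cost the *exploration risk*, and showed that their algorithm *ExpExp*, which explores and then commits, has worst–case regret $O(K/n^{1/3})$.

A risk–averse investor, however, seldom holds a single asset. The conclusions of [11] therefore pose a linear version of the problem. The learner chooses a point of the simplex, observes the combined reward of possibly correlated arms, and competes with the best Markowitz portfolio. It is not clear in advance whether this is easier or harder. The benchmark is stronger and there are more parameters to learn, but the objective is convex.

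For finitely many arms, Vakili and Zhao [13] proved that the exponent $1/3$ is optimal, and Zhu and Tan [14] analyzed Thompson sampling. Two works are closest to the linear problem. Ji, Xu and Zhu [5] keep the regret of [11] and assume that the mean and variance of an action are linear in $d$ features. They obtain worst–case regret $\widetilde O(d/n^{1/3})$ and rely on [13] for the optimality of the exponent. That lower bound does not cover portfolios, because it does not allow arms to be mixed. Du, Wang, Fang and Huang [3] do study portfolios, and obtain $\widetilde O(n^{-1/3})$ under our feedback. Their regret is a sum of per–round gaps, so it contains no exploration risk. The same holds for the literature on convex bandits, including the lower bounds of [10, 12]. To our knowledge, neither a lower bound that captures the exploration risk of portfolios nor an upper bound faster than $n^{-1/3}$ was known for the problem posed in [11].

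In this paper we show that the problem is governed by the rate
$$r=\min\Big\{\Big(\frac Kn\Big)^{1/3},\ \frac{K}{\rho\sqrt n}\Big\}.\tag{1}$$
Section 2 defines the problem. Section 3 gives an algorithm and its regret. Section 4 contains our main result, the lower bound. Sections 5 and 6 discuss the results and what they leave out. All proofs are in the appendix.

## 2 Mean–Variance Portfolio Bandit

There are $K\ge2$ arms and a known horizon $n\ge2$. The reward vectors $X_1,X_2,\dots$ are i.i.d. in $[0,1]^K$, with unknown mean $\mu$ and covariance $C$. At round $t$, a possibly randomized algorithm $\mathcal A$ selects $x_t$ in the simplex $\mathcal X\subset\mathbb R^K$ and observes only $Z_t=x_t^\top X_t$. The risk tolerance $\rho\in[0,1]$ is known, and we set $1/0=\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. For a sequence $(a_t)$, we write $\bar a_t$ for the average of its first $t$ terms.

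**Definition 1.** A portfolio $x$ has mean $m(x)=\mu^\top x$ and mean–variance $f(x)=x^\top Cx-\rho\,m(x)$. Its gap is $\Delta(x)=f(x)-f(x^*)$, where $x^*$ is a fixed minimizer of $f$ on $\mathcal X$.

Following [11], a reward sequence is scored by $\widehat{\mathrm{MV}}_n=\frac1n\sum_t(Z_t-\bar Z_n)^2-\rho\bar Z_n$.

**Definition 2.** The regret is $\mathcal R_n(\mathcal A)=\widehat{\mathrm{MV}}_n(\mathcal A)-\widehat{\mathrm{MV}}_n(x^*)$, where the second term scores the rewards of $x^*$. The minimax regret $\mathcal R_n^\star(K,\rho)$ is $\inf_{\mathcal A}\sup\mathbb E[\mathcal R_n(\mathcal A)]$, with the supremum over all distributions on $[0,1]^K$.

**Definition 3.** With $m_t=m(x_t)$, the pseudo–regret is
$$\widetilde{\mathcal R}_n(\mathcal A)=\frac1n\sum_{t=1}^n\Delta(x_t)+\frac1n\sum_{t=1}^n(m_t-\bar m_n)^2 .$$

The first term is the usual additive regret, and the second is the exploration risk. The next lemma lets us work with the pseudo–regret for both upper and lower bounds.

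**Lemma 1.** *For every algorithm,*
$$\tfrac12\,\mathbb E[\widetilde{\mathcal R}_n]-\frac{1+\log n}{n}\ \le\ \mathbb E[\mathcal R_n]\ \le\ 2\,\mathbb E[\widetilde{\mathcal R}_n]+\frac{1+\log n}{n}.$$

The multi–armed problem is hard because two nearly optimal arms can have very different means. When $\rho>0$, two nearly optimal portfolios cannot.

**Lemma 2.** *Every $x\in\mathcal X$ satisfies $\rho^2\,(m(x)-m(x^*))^2\le5\,\Delta(x)$.*

## 3 The Mean–Variance Slab Algorithm

### 3.1 The Algorithm

We use three subroutines. They combine regression on an optimal design [6, 7] with a fact exploited by Shamir [12]: the gradient of a quadratic can be estimated without bias from distant points. For a large absolute constant $c_0$, let
$$\beta(T)=c_0\sqrt{K^3\log n/T},\qquad \epsilon(T)=c_0K\sqrt{\log n/T}.$$

**Lemma 3.** *Let $S\subset\mathcal X$ be nonempty, compact and convex, and let $1\le T\le n$.*

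*(a) A procedure* Fit *plays $2T$ rounds in $S$ and returns a convex quadratic $\hat f$ and a linear $\hat m$. With probability at least $1-n^{-2}$, both $|\hat f-f|$ and $|\hat m-m|$ are at most $\beta(T)$ on $S$.*

*(b) A procedure* Descend *plays $6T$ rounds in $S$ and returns $\hat x\in S$. With probability at least $1-n^{-2}$, $f(\hat x)\le\min_Sf+\epsilon(T)$.*

*(c) A third procedure plays $6KT$ rounds in $\mathcal X$ and returns $\hat x$ with $\mathbb E[\Delta(\hat x)]\lesssim\sqrt{\log K/T}$.*

The algorithm *MV-Slab* (Figure 1) commits after at most $\tau$ rounds, as *ExpExp* does. Until then, it confines its exploration to a shrinking slab of portfolios with nearly equal means.

> **Input:** exploration budget $\tau$.
>
> Set $S_1=\mathcal X$ and $J=\lfloor\log_2(\tau/16)\rfloor$. If $J<1$, play any fixed portfolio throughout.
>
> **For** $j=1,\dots,J$, with $\beta_j=\beta(2^j)$ and $\epsilon_j=\epsilon(2^j)$:
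>
> 1. Run Fit and Descend on $S_j$ with $T=2^j$, obtaining $\hat f_j,\hat m_j,\hat x_j$.
> 2. Let $S_{j+1}$ be the set of $x\in S_j$ such that
> $$\hat f_j(x)\le\hat f_j(\hat x_j)+2\beta_j\quad\text{and}\quad\rho\,|\hat m_j(x)-\hat m_j(\hat x_j)|\le\sqrt{5\epsilon_j}+2\rho\beta_j .$$
>
> Play $\hat x_J$ in all remaining rounds.

*Figure 1: The MV-Slab algorithm.*

### 3.2 Theoretical Analysis

**Theorem 1.** *If $\rho>0$, MV-Slab with $\tau=n/(\sqrt K+\rho^{-2})$ satisfies*
$$\mathbb E[\mathcal R_n]\lesssim\Big(\frac K\rho+K^{5/4}\Big)\sqrt{\frac{\log n}{n}} .$$
*For every $\rho\in[0,1]$, running procedure (c) for a suitable $T$ and committing to its output gives $\mathbb E[\mathcal R_n]\lesssim(K\log K/n)^{1/3}$.*

**Remark 1 (the bound).** Lemma 2 alone would multiply an additive regret bound by $\rho^{-2}$. Committing early reduces this factor to $\rho^{-1}$. Centering the slab at the output of Descend, which is more accurate than Fit, reduces the coefficient of $\rho^{-1}$ from $K^{3/2}$ to $K$. The next section shows that neither exponent can be lowered.

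**Remark 2 (the additive part).** If the epochs are continued up to the horizon, the same proof bounds the additive regret by $O(K^{3/2}\sqrt{\log n/n})$, uniformly in $\rho\in[0,1]$. The deterioration as $\rho\to0$ is therefore caused by the exploration risk.

## 4 The Lower Bound

### 4.1 The Construction

We first reduce the problem to a testing problem with two budgets. Let $\kappa=1/(64\sqrt{\log n})$. Designate some arms as *high*, and let $s(x)$ be the total weight that $x$ puts on them. Let $Q$ be a matrix with $K$ columns, each of squared Euclidean norm at most 2 and at least one of them zero. Set $q(x)=\kappa^2\|Qx\|_2^2$.

For a linear form $\ell$ and a number $\Gamma>0$, define a random vector $X$ by requiring, for all $x\in\mathcal X$,
$$x^\top X=\tfrac12+\Gamma s(x)+B\big(\tfrac14+2\rho\Gamma s(x)+2\ell(x)\big)+\kappa G_0+\kappa\,G^\top Qx.\tag{2}$$
Here $B$ is a uniform sign, $G_0$ is a standard Gaussian variable, $G$ is a standard Gaussian vector, and the three are independent. We will clip $X$ to $[0,1]^K$ in the proof. Before clipping,
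$$m(x)=\tfrac12+\Gamma s(x),\qquad f(x)=\text{const}+\ell(x)+q(x)+4\big(\rho\Gamma s(x)+\ell(x)\big)^2.\tag{3}$$
To first order, the extra variance of the high arms cancels their extra mean. Whether they are worth holding is decided by the small hidden form $\ell$.

**Definition 4.** A *$(\tau,P)$–test* adaptively chooses at most $\tau$ points $x_t\in\mathcal X$, receives $\ell(x_t)$ plus independent $\mathcal N(0,\kappa^2/4)$ noise, and then accepts or rejects. It may be randomized. It must satisfy $\sum_tq(x_t)\le P$ whatever answers it receives.

Write $\Phi_\ell=\ell+q-\min_{\mathcal X}(\ell+q)$.

**Lemma 4.** *Let $n\ge\max\{K,3\}$, let $0<\varepsilon\le A\le\min\{1/64,\sqrt\varepsilon/4\}$, let $\tau\in\{1,\dots,n\}$, and let $6A\tau\le P\le\infty$. Let $\Pi_+,\Pi_-$ be priors on linear forms satisfying $|\ell|\le A$ on $\mathcal X$. Assume:*

*(i) With $\Pi_+$–probability at least $0.9$, $\Phi_\ell\ge2\varepsilon$ on $\{s\ge1/8\}$. With $\Pi_-$–probability at least $0.9$, $\Phi_\ell\ge2\varepsilon$ on $\{s\le1/4\}$.*

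*(ii) For every $(\tau,P)$–test, the acceptance probabilities under $\Pi_+$ and $\Pi_-$ differ by at most $1/2$.*

*Then, for an absolute constant $c>0$,*
$$\mathcal R_n^\star(K,\rho)\ \ge\ c\,\min\Big\{\varepsilon,\ \frac\tau n,\ \frac{\tau\varepsilon}{n\rho^2},\ \frac Pn\Big\}-O\Big(\frac{\log n}n\Big).$$

To obtain the rate (1), we need priors that withstand $\tau\approx K^2/r^2$ queries and a penalty budget $P=K/r^2$. We build them from two layers of moment matching, separated by a Hadamard transform. Moment matching for an $\ell_1$ norm goes back to Lepski, Nemirovski and Spokoiny [8] and Cai and Low [2]. Hiding a property in the Fourier transform to defeat coordinate queries is familiar from query complexity [1]. The work here is to combine the two inside one quadratic program of linear size, and to prove that the combination resists adaptive linear measurements.

**Parity laws.** Let $\nu_k$ be the law of the average $t$ of $k$ independent uniform signs. The product of the signs is a function of $t$, which we denote by $\chi(t)$. For $|\alpha|\le1$, let $\nu_k^\alpha$ be the probability measure $(1+\alpha\chi)\nu_k$. Let $e_k=\int|t|\,d\nu_k$, and for even $k$ let $g_k=2^{-k}\binom{k}{k/2}$.

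**Parameters.** Let $L$ be the smallest multiple of 4 with $2^L\ge n^2$, and suppose $K\ge L^{13}$. Let $N$ be the power of two in $(K/8,K/4]$, and set
$$\theta=\frac{\kappa\,g_L\,g_{L-2}}{L},\qquad\eta=\frac{\theta}{64L},\qquad d=\Big\lfloor\frac{\theta^2N}{10^4}\Big\rfloor,\qquad a=\frac r{L^8}.$$
Since $g_k\asymp k^{-1/2}$, for large $n$ we have
$$\kappa\asymp L^{-1/2},\qquad\theta\asymp L^{-5/2},\qquad\eta\theta\asymp L^{-6},\qquad d\asymp KL^{-5}.\tag{4}$$
Let $H\in\{\pm1\}^{N\times d}$ consist of $d$ columns of a Hadamard matrix, so that $H^\top H=N\,\mathrm{Id}$.

**Arms.** There are $2N$ high arms, with weights $x^+,x^-\in\mathbb R^N$, and $2d$ auxiliary arms, with weights $u^+,u^-\in\mathbb R^d$. The remaining arms are *neutral*, and there is at least one of them. Let $s'$ be the total auxiliary weight. Define the following linear functions of the portfolio:
$$z=x^+-x^-,\qquad y_i=x_i^++x_i^--\frac sN,\qquad w=u^+-u^--\frac{H^\top z}{\sqrt d},\qquad Qx=(y,w).$$
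Every column of $Q$ has squared norm at most 2, and the neutral columns vanish.

**Priors.** For $b=\pm1$, the prior $\Pi_b$ is generated in three steps.

1. Draw $\psi_1,\dots,\psi_d$ independently from $\nu_L^{-b}$.
2. Let $\alpha$ be the vector $\kappa H\psi/\sqrt d$ with its entries clipped to $[-\frac12,\frac12]$. Draw $\varphi_i\sim\nu_{L+1}^{\alpha_i}$ independently for $i\le N$.
3. Set
$$\ell(x)=a\Big[-\varphi^\top z+e_{L+1}\,s+\eta\,\big(s'-\kappa g_Le_L\,s\big)\Big].\tag{5}$$

Then $|\ell|\le3a$ on $\mathcal X$.

### 4.2 Theoretical Analysis

Throughout, $n_0$ is a sufficiently large absolute constant. The next two lemmas concern the priors just defined, and assume $n\ge\max\{K^4,n_0\}$ and $K\ge L^{13}$.

**Lemma 5.** *Condition (i) of Lemma 4 holds with $\varepsilon=a\eta\theta/64$.*

**Lemma 6.** *Condition (ii) of Lemma 4 holds with $\tau=\lfloor K^2/r^2\rfloor$ and $P=K/r^2$.*

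**Theorem 2.** *For all $K\ge2$, $\rho\in[0,1]$ and $n\ge\max\{K^4,n_0\}$,*
$$\mathcal R_n^\star(K,\rho)\ \gtrsim\ \frac1{(\log n)^{14}}\,\min\Big\{\Big(\frac Kn\Big)^{1/3},\ \frac K{\rho\sqrt n}\Big\}.\tag{6}$$
*Under the same conditions,*
$$\mathcal R_n^\star(K,\rho)\ \gtrsim\ \frac1{\sqrt{\log n}}\,\min\Big\{\frac1{n^{1/3}},\ \frac1{\rho\sqrt n}\Big\}.\tag{7}$$

**Remark 3 (the phase transition).** The two terms of (1) cross at $\rho_c=(K^4/n)^{1/6}$. The condition $n\ge K^4$ says exactly that $\rho_c\le1$. Up to powers of $\log n$, Theorems 1 and 2 give:

| Risk tolerance | Minimax regret |
|---|---|
| $0\le\rho\le\rho_c$ | $(K/n)^{1/3}$ |
| $\rho_c\le\rho\le K^{-1/4}$ | $K/(\rho\sqrt n)$ |
| $\max\{\rho_c,K^{-1/4}\}\le\rho\le1$ | between $K/(\rho\sqrt n)$ and $K^{5/4}/\sqrt n$ |

For fixed $K$, the rate is $\min\{n^{-1/3},1/(\rho\sqrt n)\}$ uniformly in $\rho\in[0,1]$, within a factor $\sqrt{\log n}$ on each side. We have not optimized $n_0$ or the exponent 14.

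**Remark 4 (known means).** Before clipping, all the instances under both priors share one mean vector. The difficulty lies in learning the covariance. The means only set the price of learning it.

## 5 Discussion

A small example shows why portfolios differ from arms. For $0<\rho<1$, let one arm be constantly 0 and let the other be Bernoulli with mean $1-\rho$. Both have mean–variance 0, while their means are far apart. Ties of this kind are what make the multi–armed problem hard. Once mixing is allowed, a weight $s$ on the second arm gives mean–variance $\rho(1-\rho)(s^2-s)$, and the tie disappears.

Correlation can flatten this curve, but only to the extent that Lemma 2 permits. Portfolios with gap $\varepsilon$ have means within $O(\sqrt\varepsilon/\rho)$ of each other. The instances (2) attain this spread.

The two layers of the construction have the following informal roles. A learner may explore with diversified portfolios, for which $q=0$. Each such round is cheap, but it says little about each $\varphi_i$. The lower layer ensures that a weakly observed $\varphi_i$ reveals almost nothing about $\alpha_i$. The learner may instead concentrate on a few arms, pay the penalty $q$, and learn those $\varphi_i$ well. The upper layer ensures that this is useless until it has been done for about $K/\mathrm{polylog}(n)$ arms. These two ways of exploring correspond to the two terms of (1).

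## 6 Conclusions

We determined, up to logarithmic factors, how the minimax regret of the linear problem posed in [11] depends on the horizon and the risk tolerance. For $\rho\le K^{-1/4}$ and $n\ge K^4$ we also determined its dependence on the number of arms. Several directions are not covered here.

**Large risk tolerance.** In the last row of the table, our bounds differ by a factor $\rho K^{1/4}$. The term $K^{5/4}$ comes from fitting the quadratic, and we do not study whether it is necessary. For general convex bandits, a superlinear dependence on the dimension is unavoidable [10].

**Independent arms.** Our lower bound relies on a factor common to all the arms. It does not apply when $C$ is known to be diagonal.

**Computation.** The procedure Fit uses a net of exponential size. Theorem 1 is a statistical guarantee, and we make no claim about running time.

## A The Regret

Every portfolio has variance $v(x)=x^\top Cx\le1/4$. Hence $\Delta\le5/4$ and $\widetilde{\mathcal R}_n\le3/2$.

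**Proof of Lemma 1.** We decompose the variance over time, as [5] does for an upper bound. Every real sequence satisfies
$$\sum_{t=1}^n(a_t-\bar a_n)^2=\sum_{t=2}^n\Big(1-\frac1t\Big)(a_t-\bar a_{t-1})^2 .$$
Write $Z_t=m_t+\xi_t$. Given the past and $x_t$, the noise $\xi_t$ is centered with variance $v(x_t)$. Therefore
$$\mathbb E\sum_t(Z_t-\bar Z_n)^2=\sum_{t\ge1}\Big(1-\frac1t\Big)\mathbb E\,v(x_t)+\sum_{t\ge2}\Big(1-\frac1t\Big)\mathbb E\,(m_t-\bar m_{t-1}-\bar\xi_{t-1})^2 .$$
We have $(1-1/t)\,\mathbb E\,\bar\xi_{t-1}^2\le1/(4t)$, and $u^2/2-w^2\le(u-w)^2\le2u^2+2w^2$ for all real $u,w$. Let $W=\sum_t(m_t-\bar m_n)^2$ and $h_n=\sum_{t\le n}1/t$. Applying the first identity to $(m_t)$ gives
$$\tfrac12\mathbb EW-\tfrac12h_n\ \le\ \mathbb E\sum_t(Z_t-\bar Z_n)^2-\sum_t\mathbb E\,v(x_t)\ \le\ 2\,\mathbb EW+\tfrac12h_n .$$
The lemma follows from $\mathbb EZ_t=\mathbb Em_t$, $\ \mathbb E\,\widehat{\mathrm{MV}}_n(x^*)=f(x^*)-v(x^*)/n$, $\ \Delta\ge0$, and $1\le h_n\le1+\log n$. ∎

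**Proof of Lemma 2.** Optimality gives $\nabla f(x^*)^\top(x-x^*)\ge0$, so $(x-x^*)^\top C(x-x^*)\le\Delta(x)$. Also $(x+x^*)^\top C(x+x^*)\le1$. By Cauchy–Schwarz,
$$|v(x)-v(x^*)|=|(x-x^*)^\top C(x+x^*)|\le\sqrt{\Delta(x)} .$$
Hence $\rho|m(x)-m(x^*)|\le\sqrt{\Delta(x)}+\Delta(x)\le(1+\sqrt{5/4})\sqrt{\Delta(x)}$, and $(1+\sqrt{5/4})^2<5$. ∎

## B *MV-Slab* Theoretical Analysis

We use three standard facts.

* **Optimal design** [6; 7, Chapter 21]. Every compact $U\subset\mathbb R^p$ carries a distribution $\pi$ such that $M=\mathbb E_\pi[uu^\top]$ has range $\operatorname{span}U$ and $u^\top M^+u\le p$ for all $u\in U$.
* **Online gradient descent** [4]. On a convex set of Euclidean diameter at most $D$, with linear losses of norm at most $G$, its regret over $T$ steps is $O(DG\sqrt T)$.
* **Exponential weights** [4]. With $K$ experts and losses bounded by a constant, its regret is $O(\sqrt{T\log K})$.

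**Proof of Lemma 3.** To *query* $x$, play it twice and form $Y_x=(Z-Z')^2/2-\rho Z$ from the two rewards. Then $|Y_x|\le1$ and $\mathbb EY_x=f(x)$. A *slope query* at $(x,x')$ takes six rounds and returns
$$\zeta=4Y_{(x+x')/2}-3Y_x-Y_{x'} .$$
We have $|\zeta|\le8$. Since $f$ is quadratic, $\mathbb E\zeta=\nabla f(x)^\top(x'-x)$.

(a) Call a pair $(\hat f,\hat m)$ *admissible* if it arises from some distribution on $[0,1]^K$. Admissible functions are 2–Lipschitz on $\mathcal X$ for the $\ell_1$ norm. If $T<K^3\log n$, any admissible pair is accurate enough, so assume otherwise.

On the simplex, $f$ and $m$ are linear in $\phi(x)=(x_ix_j)_{i,j}\in\mathbb R^{K^2}$. Query $T$ independent points $x_k$ drawn from an optimal design for $\phi(S)$, and set
$$\tilde f(x)=\frac1T\sum_k\phi(x)^\top M^+\phi(x_k)\,Y_{x_k}.$$
Define $\tilde m$ in the same way, using the first reward of each query in place of $Y_{x_k}$. For $x\in S$ these estimates are unbiased, and each summand has absolute value and second moment at most $K^2$.

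The set $S$ contains a $1/n$–net for $\ell_1$ of size at most $(3n)^K$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$ both errors are at most $\beta(T)/3$ on the net. Return an admissible pair within $\beta(T)/3$ of $(\tilde f,\tilde m)$ on the net, or any admissible pair if there is none. On the event above the true pair qualifies, so the returned pair has error at most $2\beta(T)/3+4/n\le\beta(T)$ on $S$.

(b) Take an optimal design $\pi$ for $S$ itself, and equip $\operatorname{span}S$ with $\langle u,u'\rangle=u^\top M^+u'$. Points of $S$ have norm at most $\sqrt K$. Run online gradient descent on $S$ as follows. At the iterate $x_k$, draw $x_k'\sim\pi$, make a slope query at $(x_k,x_k')$, and use the loss $\langle\zeta_kx_k',\cdot\rangle$. For a minimizer $x^\circ$ of $f$ on $S$,
$$\sum_k\langle\zeta_kx_k',x_k-x^\circ\rangle\lesssim K\sqrt T .$$
Let $\gamma_k=\nabla f(x_k)-(\nabla f(x_k)^\top x_k)\mathbf 1$. Given the past and $x_k'$, the mean of $\zeta_k$ is $\gamma_k^\top x_k'$. The $k$-th summand thus has conditional mean
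$$\gamma_k^\top MM^+(x_k-x^\circ)=\nabla f(x_k)^\top(x_k-x^\circ)\ge f(x_k)-f(x^\circ),$$
and absolute value at most $16K$. Azuma's inequality and convexity prove the claim for the average of the iterates.

(c) Run exponential weights on $\mathcal X$. At each iterate $x_k$, make one slope query towards each of the $K$ vertices. The resulting loss vector is bounded by 8 and has conditional mean $\gamma_k$. Hence $\sum_k\mathbb E\Delta(x_k)\lesssim\sqrt{T\log K}$, and we return the average of the iterates. ∎

**Proof of Theorem 1.** By Lemma 1 it suffices to bound the pseudo–regret. Let $\omega=\sqrt K+\rho^{-2}$. If $J<1$, then $n<32\omega$ and the bound is trivial. Otherwise the epochs take at most $16\cdot2^J\le\tau$ rounds, and $2^J>\tau/32$. Each $S_{j+1}$ is compact and convex, and it contains $\hat x_j$.

All calls to Fit and Descend succeed with probability at least $1-2/n$, so failures contribute $O(1/n)$. Suppose they all succeed. If $x^*\in S_j$, then $\Delta(\hat x_j)\le\epsilon_j$, and Lemma 2 gives $\rho|m(\hat x_j)-m(x^*)|\le\sqrt{5\epsilon_j}$. So $x^*$ satisfies both constraints defining $S_{j+1}$. By induction it is never eliminated.

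Every $x\in S_{j+1}$ then satisfies
$$\Delta(x)\le\epsilon_j+4\beta_j,\qquad|m(x)-m(x^*)|\le\frac{2\sqrt{5\epsilon_j}}{\rho}+\min\{4\beta_j,1\}.$$
Consequently $\Delta(x)+(m(x)-m(x^*))^2\lesssim\beta_j+\epsilon_j/\rho^2=\omega\epsilon_j$. The first epoch costs $O(1)$. Summing over all exploration rounds,
$$\sum_{t\text{ exploring}}\big[\Delta(x_t)+(m_t-m(x^*))^2\big]\lesssim\omega K\sqrt{\tau\log n}.$$
The average minimizes the sum of squared deviations, so we may center the exploration risk at $m(\hat x_J)$. The committed rounds then contribute nothing to it:
$$\sum_{t=1}^n(m_t-\bar m_n)^2\le2\sum_{t\text{ exploring}}(m_t-m(x^*))^2+\frac{10\,\tau\epsilon_J}{\rho^2}.$$
The committed rounds add at most $n\epsilon_J$ to the sum of the gaps. Altogether,
$$n\widetilde{\mathcal R}_n\lesssim K\sqrt{\log n}\,\big(\omega\sqrt\tau+n/\sqrt\tau\big)=2K\sqrt{\omega n\log n},$$
which gives the first claim.

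For the second claim we may assume $K\le n$. Take $T=\lceil(n/K)^{2/3}(\log K)^{1/3}\rceil$. If $6KT>n$, the bound is trivial. Otherwise, centering at the committed portfolio gives
$$\mathbb E\widetilde{\mathcal R}_n\lesssim KT/n+\sqrt{\log K/T}\lesssim(K\log K/n)^{1/3}.\qquad∎$$

## C Lower Bound Theoretical Analysis

### C.1 The Reduction to Testing

**Proof of Lemma 4.** Take $\Gamma=\frac1{32}\min\{1,\sqrt\varepsilon/\rho\}$ in (2). Fix an algorithm, extended arbitrarily to rewards outside $[0,1]$. We first work with the unclipped instances.

The last term of (3) lies in $[0,\varepsilon]$. Since $q$ vanishes at a vertex, $\min(\ell+q)\le A$. Hence
$$\Delta\ \ge\ \Phi_\ell-\varepsilon\ \ge\ q-3A.\tag{8}$$
Let $R=\min\{\varepsilon,\ \tau\Gamma^2/(256n),\ P/(2n)\}$, and write $s_t=s(x_t)$. Suppose that $\widetilde{\mathcal R}_n<R$ and that $\ell$ has the property stated in (i) for its prior. Three things follow.

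* By convexity $\Delta(\bar x_n)<\varepsilon$, so $\Phi_\ell(\bar x_n)<2\varepsilon$. Thus $\bar s_n<1/8$ under $\Pi_+$, and $\bar s_n>1/4$ under $\Pi_-$.
* By Jensen's inequality, $\tau\Gamma^2(\bar s_\tau-\bar s_n)^2\le\sum_{t\le\tau}(m_t-\bar m_n)^2<nR$. Thus $|\bar s_\tau-\bar s_n|<1/16$.
* By (8), $\sum_{t\le\tau}q(x_t)\le nR+3A\tau\le P$.

Let $\mathcal E$ be the event that $\sum_{t\le\tau}q(x_t)\le P$ and $\bar s_\tau<3/16$. We have shown
$$\mathbb P_+(\mathcal E)\ge0.9-\mathbb P_+(\widetilde{\mathcal R}_n\ge R),\qquad\mathbb P_-(\mathcal E)\le0.1+\mathbb P_-(\widetilde{\mathcal R}_n\ge R).$$

A test can simulate the algorithm. From an answer $Y$ at the point $x$, it draws $B$ and $G$ itself and forms
$$\tfrac12+\Gamma s(x)+B\big(\tfrac14+2\rho\Gamma s(x)+2Y\big)+\kappa G^\top Qx .$$
By symmetry of the Gaussian noise in $Y$, this has the law (2). The test rejects just before any query that would exceed the budget $P$. Otherwise it stops after $\tau$ queries and accepts when $\bar s_\tau<3/16$. It accepts with probability $\mathbb P_\pm(\mathcal E)$, so (ii) gives
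$$\mathbb P_+(\widetilde{\mathcal R}_n\ge R)+\mathbb P_-(\widetilde{\mathcal R}_n\ge R)\ge0.3 .$$
Some instance therefore has $\mathbb E\widetilde{\mathcal R}_n\ge0.15R$.

Now clip each coordinate of this instance to $[0,1]$. The non–Gaussian part of a coordinate is within $3\Gamma+1/4+2A\le3/8$ of $1/2$, and its Gaussian part has variance at most $3\kappa^2$. It is therefore clipped with probability at most $2\exp(-1/(384\kappa^2))\le2n^{-10}$.

By Cauchy–Schwarz, clipping changes $m$ and $f$ by $O(n^{-2})$, uniformly on $\mathcal X$. The clipped and unclipped runs can be coupled to agree with probability at least $1-2Kn^{-9}$. Both pseudo–regrets are bounded by a constant, so their expectations differ by $O(n^{-2})$. Lemma 1, applied to the clipped instance, completes the proof. ∎

### C.2 The Parity Laws

**Lemma 7.** *(a) Every entire function $F$ satisfies*
$$\Big|\int F\chi\,d\nu_k\Big|\le2^{1-k}\,\frac1{2\pi}\int_0^{2\pi}|F(2e^{\mathrm iu})|\,du .$$
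*(b) If $\psi\sim\nu_L^{-b}$, then $\mathbb E\psi=0$ and $\mathbb E|\psi|=e_L+b\,g_{L-2}/L$.*

*(c) If $\varphi\sim\nu_{L+1}^\alpha$, then $|\varphi|\ge1/(L+1)$, $\ \mathbb E|\varphi|=e_{L+1}$, and $\mathbb E\operatorname{sign}\varphi=g_L\alpha$.*

**Proof.** A polynomial of degree less than $k$ in the signs is orthogonal to their product. Hence $\int t^j\chi\,d\nu_k=0$ for $j<k$, and this integral has absolute value at most 1 for every $j$. By Cauchy's formula, the $j$-th Taylor coefficient of $F$ is bounded by $2^{-j}$ times the circle average in (a). Summing over $j\ge k$ proves (a). The case $j=1$ gives $\mathbb E\psi=0$.

Let $U_k$ be the sum of the first $k$ signs. In $\mathbb E[|U_L|\chi]$, average over the last two signs. Since $U_{L-2}$ is even, this leaves the factor
$$\tfrac14\big(|U_{L-2}+2|-2|U_{L-2}|+|U_{L-2}-2|\big)=\mathbb I\{U_{L-2}=0\}.$$
On that event the other signs have product $(-1)^{L/2-1}=-1$. So $\int|t|\chi\,d\nu_L=-g_{L-2}/L$, which proves (b).

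For (c), $U_{L+1}$ is odd, which gives the first claim. The function $\chi$ is odd, which gives the second. Averaging over the last sign gives $\int\operatorname{sign}(t)\chi\,d\nu_{L+1}=(-1)^{L/2}\,\mathbb P(U_L=0)=g_L$, which gives the third. ∎

We record two more facts. First, $n\ge K^4$ and $\rho\le1$ imply
$$K/\sqrt n\le r\le1/K.\tag{9}$$
Second, if the $\psi_j$ are any independent centered variables in $[-1,1]$, Hoeffding's inequality gives
$$\mathbb P\big(\|\kappa H\psi/\sqrt d\|_\infty>1/4\big)\le2N\exp(-1/(32\kappa^2))=2Nn^{-128}.\tag{10}$$

### C.3 The Priors Call for Different Portfolios

**Proof of Lemma 5.** Define the seminorm $\Psi(z)=\|H^\top z\|_1/\sqrt d$. It satisfies $\Psi(z)\le\|H^\top z\|_2\le\sqrt N\|z\|_2$. Let $\sigma=\operatorname{sign}\varphi\in\{\pm1\}^N$ and
$$\lambda=e_{L+1}-\frac{\|\varphi\|_1}N+\eta\big(\Psi(\sigma/N)-\kappa g_Le_L\big).$$
We show that $\lambda$ has the sign of $b$, and that $a\lambda$ is approximately the cost per unit of weight on the high arms.

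*Step 1: the sign of $\lambda$.* Condition on a $\psi$ for which no entry of $\alpha$ is clipped. By Lemma 7(c), $\|\varphi\|_1/N$ has mean $e_{L+1}$ and variance at most $1/N$. Since $H^\top H=N\,\mathrm{Id}$, the variable $(H^\top\sigma)_j/N$ has mean $\kappa g_L\psi_j/\sqrt d$ and variance at most $1/N$. Hence
$$\mathbb E\Big[\,\big|\Psi(\sigma/N)-\kappa g_L\|\psi\|_1/d\big|\ \Big|\ \psi\Big]\le\sqrt{d/N}.$$
By Lemma 7(b), $\kappa g_L\|\psi\|_1/d$ has mean $\kappa g_Le_L+b\theta$ and variance at most $1/d$. Therefore
$$\mathbb E\big[|\lambda-b\eta\theta|\,\mathbb I\{\text{no clipping}\}\big]\le\frac1{\sqrt N}+\eta\sqrt{\frac dN}+\frac\eta{\sqrt d}\le\frac{\eta\theta}{50}.$$
For the last inequality we used $\sqrt{d/N}\le\theta/100$, together with $N^{-1/2}=o(\eta\theta)$ and $d^{-1/2}=o(\theta)$, which follow from (4) and $K\ge L^{13}$. By Markov's inequality and (10), $b\lambda\ge\eta\theta/2$ with probability at least $0.9$.

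*Step 2: two good portfolios.* At a neutral arm, $\ell+q=0$. For a second portfolio, put weight $1/(2N)$ on one arm of each high pair, so that $z=\sigma/(2N)$. Let $u^\pm$ be the positive and negative parts of $H^\top z/\sqrt d$. Their total weight is $\Psi(z)\le1/2$, so the remainder can go on a neutral arm. This portfolio has $q=0$ and $\ell=a\lambda/2$. Thus
$$\min_{\mathcal X}(\ell+q)\le\min\{0,\ a\lambda/2\}.\tag{11}$$

*Step 3: all portfolios.* Fix $x\in\mathcal X$, and let $z^\circ$ be $z$ with its entries clipped to $[-s/N,s/N]$. Since $|z_i|\le s/N+y_i$, we have $|z_i-z_i^\circ|\le|y_i|$. It follows that
$$\varphi^\top z\le\varphi^\top z^\circ+\sqrt N\|y\|_2,\qquad s'\ge\|u^+-u^-\|_1\ge\Psi(z^\circ)-\sqrt N\|y\|_2-\sqrt d\,\|w\|_2 .$$
Let $\delta=\|z^\circ-s\sigma/N\|_1$. Because $|\varphi_i|\ge1/(L+1)$,
$$-\varphi^\top z^\circ=-\frac{s\|\varphi\|_1}N+\sum_i|\varphi_i|\,\Big|z_i^\circ-\frac{s\sigma_i}N\Big|\ \ge\ -\frac{s\|\varphi\|_1}N+\frac\delta{L+1}.$$
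Because $\|z^\circ-s\sigma/N\|_\infty\le2/N$,
$$\Psi(z^\circ)\ge s\Psi(\sigma/N)-\sqrt N\|z^\circ-s\sigma/N\|_2\ge s\Psi(\sigma/N)-\sqrt{2\delta}.$$
Moreover $\delta/(L+1)-\eta\sqrt{2\delta}\ge-\eta^2L$ for every $\delta\ge0$. Substituting these bounds in (5) gives $\ell(x)\ge a(s\lambda-\eta^2L-3\sqrt N\|Qx\|_2)$. Adding $q(x)=\kappa^2\|Qx\|_2^2$ and minimizing over $\|Qx\|_2$,
$$\ell(x)+q(x)\ \ge\ a\Big(s\lambda-\eta^2L-\frac{9aN}{4\kappa^2}\Big)\ \ge\ a\Big(s\lambda-\frac{\eta\theta}{32}\Big).\tag{12}$$
Here $\eta^2L=\eta\theta/64$, and $aN/\kappa^2\lesssim L^{-7}=o(\eta\theta)$ by (4) and (9).

We now compare (11) and (12). If $\lambda\ge\eta\theta/2$ and $s\ge1/8$, then $\Phi_\ell(x)\ge a\eta\theta(\frac1{16}-\frac1{32})=2\varepsilon$. If $\lambda\le-\eta\theta/2$ and $s\le1/4$, then $\Phi_\ell(x)\ge a(|\lambda|/4-\eta\theta/32)\ge2\varepsilon$. ∎

### C.4 The Priors Are Hard to Distinguish

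**Proof of Lemma 6.** By conditioning on its internal randomness, we may assume that the test is deterministic. By adding queries at a neutral arm, we may assume that it makes exactly $\tau$ queries.

Subtract the known part of (5) from each answer and multiply by $2/\kappa$. The transcript $h\in\mathbb R^\tau$ then has density
$$\mathcal L(\varphi,h)=\prod_{t=1}^\tau\frac1{\sqrt{2\pi}}\exp\Big(-\frac12(h_t-\varphi^\top v_t)^2\Big),\qquad v_t=-\frac{2a}\kappa\,z(x_t),$$
where $v_t$ depends only on $h_1,\dots,h_{t-1}$. This formula defines a probability density for every $\varphi\in\mathbb R^N$. For fixed $h$, it is an entire function of $\varphi$. Below, $\|\cdot\|_1$ denotes the norm of $L^1(dh)$, and $\chi_i=\chi(\varphi_i)$.

*Step 1: few coordinates are well observed.* Let $V_i(h)=\sum_tv_{t,i}^2$ and $I(h)=\{i:V_i(h)>1\}$. Since $|z_i|\le1/N+|y_i|$,
$$V_i\le\frac{8a^2}{\kappa^2}\Big(\frac\tau{N^2}+\sum_ty_i(x_t)^2\Big).$$
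The term involving $\tau$ is at most $512/(\kappa^2L^{16})\le1/2$. So each $i\in I(h)$ uses more than $\kappa^4/(16a^2)$ of the budget $P$. By (4), for every $h$,
$$|I(h)|\le\frac{16a^2P}{\kappa^4}=\frac{16K}{\kappa^4L^{16}}\le d.\tag{13}$$

*Step 2: the other coordinates hide their biases.* Given $\alpha\in[-1,1]^N$, the transcript has density
$$p_\alpha(h)=\int\prod_{i\le N}(1+\alpha_i\chi_i)\,\mathcal L(\varphi,h)\,d\nu_{L+1}^{\otimes N}(\varphi).$$
Define $\tilde p_\alpha(h)$ by the same formula, with the product restricted to $i\in I(h)$. This function is nonnegative, but it need not integrate to 1, because $I$ depends on $h$. We claim that
$$\|p_\alpha-\tilde p_\alpha\|_1\le16/n.\tag{14}$$

For $0\le j\le N$, define $p^j$ and $\tilde p^j$ in the same way as $p_\alpha$ and $\tilde p_\alpha$, but keep only the factors with $i\le j$ and integrate only over $\varphi_1,\dots,\varphi_j$. These are functions of $h$ and of $\varphi_{j+1},\dots,\varphi_N$. Let $E_j$ be the supremum of $\|p^j-\tilde p^j\|_1$ over all *real* values of those remaining coordinates. Then $E_0=0$. Each $p^j$ is a probability density, so $\|\tilde p^j\|_1\le1+E_j$.

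The definitions give, with both integrals taken over $\varphi_j$,
$$p^j-\tilde p^j=\int(p^{j-1}-\tilde p^{j-1})\,d\nu_{L+1}^{\alpha_j}+\alpha_j\,\mathbb I\{j\notin I(h)\}\int\tilde p^{j-1}\chi_j\,d\nu_{L+1}.$$
The first term has norm at most $E_{j-1}$. For the second, let $\varphi_j=\zeta$ be complex with $|\zeta|=2$, and keep the other coordinates real. Then
$$|\mathcal L(\varphi,h)|=\mathcal L(\operatorname{Re}\varphi,h)\,\exp\big((\operatorname{Im}\zeta)^2V_j(h)/2\big).$$
If $j\notin I(h)$, the exponential is at most $e^2<8$. The weights $1+\alpha_i\chi_i$ are nonnegative, so for such $h$,
$$|\tilde p^{j-1}(h;\zeta)|\le8\,\tilde p^{j-1}(h;\operatorname{Re}\zeta).$$
Apply Lemma 7(a) with $k=L+1$ for each such $h$, and integrate in $h$ by Tonelli's theorem. The second term has norm at most $8\cdot2^{-L}(1+E_{j-1})$. Hence $1+E_j\le(1+8/n^2)(1+E_{j-1})$. As $N\le n$, we get $E_N\le e^{8/n}-1\le16/n$, which is (14).

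*Step 3: a few biases do not reveal $b$.* We pass from $\Pi_+$ to $\Pi_-$ by changing the law of one $\psi_j$ at a time. Fix $j$ and condition on the other coordinates of $\psi$. Before clipping, the bias vector at $\psi_j=\zeta$ is
$$\alpha(\zeta)=\alpha(0)+\kappa\zeta H_{\cdot j}/\sqrt d .$$
By (10), $\|\alpha(0)\|_\infty\le1/4$ except with probability $2Nn^{-128}$. Suppose this holds. For complex $|\zeta|\le2$ we then have $|\operatorname{Re}\alpha_i(\zeta)|\le1/2$ and $(\operatorname{Im}\alpha_i(\zeta))^2\le4\kappa^2/d$. In particular, no clipping occurs for $\zeta\in[-1,1]$. Also,
$$|1+\alpha_i(\zeta)\chi_i|\le\big(1+\alpha_i(\operatorname{Re}\zeta)\chi_i\big)\sqrt{1+16\kappa^2/d}.$$
The function $\zeta\mapsto\tilde p_{\alpha(\zeta)}(h)$ is a polynomial. By (13), the product defining it has at most $d$ factors. Together with (14), this gives, for $|\zeta|=2$,
$$\|\tilde p_{\alpha(\zeta)}\|_1\le e^{8\kappa^2}\|\tilde p_{\alpha(\operatorname{Re}\zeta)}\|_1\le4 .$$
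The two laws of $\psi_j$ differ by $2\chi\nu_L$. Applying Lemma 7(a) for each $h$ and integrating, the two corresponding mixtures of $\tilde p$ are at distance at most $2\cdot2^{1-L}\cdot4\le16/n^2$. By (14), the two mixtures of $p$ are at distance at most $16/n^2+32/n$.

We add the exceptional event and sum over $j\le d\le n^{1/4}$. The transcript laws under $\Pi_+$ and $\Pi_-$ are at $L^1$ distance at most
$$d\,\big(16/n^2+32/n+4Nn^{-128}\big)\le1 .$$
The acceptance probabilities differ by at most half of this distance. ∎

### C.5 The Minimax Regret

**Proof of Theorem 2.** We begin with (7). Let $r_1=\min\{n^{-1/3},1/(\rho\sqrt n)\}$, which is at least $n^{-1/2}$. Take one high arm, $Q=0$, and let $\Pi_\pm$ be the point masses at $\ell=\pm As$. Use the parameters
$$A=\kappa r_1/4,\qquad\varepsilon=A/16,\qquad\tau=\lfloor r_1^{-2}\rfloor\le n,\qquad P=\infty .$$
Since $A\le1/256$, they satisfy the requirements of Lemma 4.

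Here $\Phi_\ell$ equals $As$ under $\Pi_+$ and $A(1-s)$ under $\Pi_-$, so (i) holds. The Kullback–Leibler divergence between the two transcript laws is at most $8\tau A^2/\kappa^2\le1/2$, so Pinsker's inequality gives (ii). Finally, $\tau/n\ge r_1/2$ and $\tau/(n\rho^2)\ge1/2$. Lemma 4 yields $\mathcal R_n^\star\ge c\varepsilon/2-O(\log n/n)$, which is (7) for $n\ge n_0$.

If $K<L^{13}$, then $r\le Kr_1\le L^{13}r_1$, and (6) follows from (7).

If $K\ge L^{13}$, use the priors of Section 4.1 with
$$A=3a,\qquad\varepsilon=a\eta\theta/64\asymp rL^{-14},\qquad\tau=\lfloor K^2/r^2\rfloor,\qquad P=K/r^2 .$$
By (9), $\tau\le n$ and $aK\le L^{-8}$. For large $n$, the latter bound and (4) give $A\le\min\{1/64,\sqrt\varepsilon/4\}$ and $6A\tau\le P$. Lemmas 5 and 6 provide conditions (i) and (ii).

From $r\le(K/n)^{1/3}$ we get $P/n\ge r$ and $\tau/n\ge r$. From $r\le K/(\rho\sqrt n)$ we get $\tau/(n\rho^2)\ge1/2$. The minimum in Lemma 4 is therefore at least $\varepsilon/2$. Since $r\ge n^{-1/2}$, the remainder $O(\log n/n)$ is negligible for $n\ge n_0$. This proves (6). ∎
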